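\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\openone}{\mathds{1}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\phat}{\widehat{p}}
\newcommand{\Ppre}{\widehat{P}^{(\mathrm{pre})}}
\newcommand{\Pbar}{\bar{\mathbf{P}}}
\newcommand{\Qbar}{\bar{Q}}
\newcommand{\var}{\mathrm{var}}

\begin{document}

\title{A short proof of the minimax bounds for watermarked recursive
discrete distribution estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kanabar and Gastpar bounded the minimax $\ell_2^2$ loss of estimating a
discrete distribution when real samples are mixed with samples from earlier
estimates and a noisy watermark detector helps to tell them apart. We give
short, self-contained proofs of both of their bounds. The lower bound follows
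from comparing a fair coin with a slightly biased one. The upper bound follows
from one least-squares fit to the whole corpus, with no induction over stages
and no tail bound. Both results then hold with better constants and without
their conditions on the sample sizes. A change of weights in the same fit also
gives the bound for masked estimators.
\end{abstract}

\section{Introduction}
A generative model whose outputs return to its training corpus learns partly
from itself. Keeping old data and adding new real data can prevent the
resulting model collapse, but unlabeled synthetic samples still slow learning
down. For discrete distributions, Kanabar and Gastpar \cite{KG1} showed that in
many regimes a batch of $n$ samples, each real with probability $\alpha$, is
worth only about $n\alpha^2$ real samples. In \cite{KG2} they added a watermark
detector and showed that it multiplies this figure by one plus a $\chi^2$
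divergence determined by the detector. That result consists of a lower bound
\cite[Theorem 1]{KG2} and an upper bound \cite[Theorem 2]{KG2}.

This note reproves both, using two observations. First, the $\ell_2^2$ rate does
not grow with the alphabet, so the lower bound needs only two distributions on
two symbols. Second, the earlier estimates are known, so their contribution to
the mean of each sample can be subtracted exactly. What remains is a known
multiple of the true distribution plus martingale noise. This is true whether or
not the earlier estimates are unbiased or accurate, so no property of them has
to be carried from one stage to the next.

\subsection{Notation}
We write $[a:b]$ for the integers from $a$ to $b$, $\Delta_k$ for the
distributions on $[1:k]$, $p[x]$ for a component of $p$, and $e_x$ for the point
mass at $x$. The norm $\|\cdot\|$ is Euclidean, and $\Pi$ is the Euclidean
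projection onto $\Delta_k$. The KL divergence $D$ is in nats, and
$\chi^2(\mu\|\nu)=\sum_x(\mu[x]-\nu[x])^2/\nu[x]$, with $0/0=0$. At stage $t$,
the sum $\sum_{i,j}$ runs over $i\in[0:t]$ and $j\in[1:n_i]$. These pairs are
ordered lexicographically.

\subsection{Related work}
The closest works are \cite{KG1,KG2}, and we know of no proof of the
watermarking bounds other than the one in \cite{KG2}. We keep several of their
ideas. The posterior mixing factor \eqref{eq:posterior}, its moments
\eqref{eq:moments}, and masking come from \cite{KG2}. From \cite{KG1} come the
stagewise bound on the divergence, split according to whether the previous
estimate is far from the truth, and the subtraction and reweighting used in the
estimator. Without watermarks and without the projection, \eqref{eq:estimator}
is their linear estimator written in closed form. No result of either paper is
assumed here.

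The two-point method is Le Cam's (see \cite{Yu,Tsybakov}), and applying it to a
coin is standard for i.i.d.\ data. Least-squares weights are classical for
mixtures with known, varying proportions \cite{Maiboroda}; for independent
samples, \cite{Gusmao} pairs them with a lower bound from a binary submodel.
Two-target comparisons and inverse-variance weights also appear in the study of
self-consuming classification by Wang and Zhang \cite{WZ}.

\section{Problem Setup}
The model is that of \cite{KG2}. Fix $k\geq2$ and an unknown $p\in\Delta_k$. The
batch sizes $n_i\geq1$ and mixing factors $\alpha_i\in[0,1]$ are known, and
$\alpha_0=1$.

\subsection{Sampling procedure}
\paragraph{Samples and watermarks}
Sample $j$ of batch $i$ has a hidden provenance
$Y_{i,j}\sim\mathrm{Ber}(\alpha_i)$. If $Y_{i,j}=1$, the sample $X_{i,j}$ is drawn
from $p$ and its watermark $W_{i,j}$ from $Q_1$. Otherwise they are drawn from the
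previous estimate $\Phat_{i-1}$ and from $Q_0$. Every draw uses fresh randomness.
The distributions $Q_0,Q_1$ are known and have a finite alphabet. They may depend
on $i$, although the notation does not show it. The watermarks are therefore
independent, with $W_{i,j}\sim\Qbar_{\alpha_i}:=\alpha_iQ_1+(1-\alpha_i)Q_0$. The
unassisted setting is the case $Q_0=Q_1$.

\paragraph{Estimates}
After batch $i$, an estimator $\phat_i$ computes $\Phat_i\in\Delta_k$ from the
samples and watermarks seen so far and from auxiliary randomness $U$. The latter
is drawn independently in advance, from a law that does not depend on $p$. We
write $\Pbar_{t,p}$ for the law of $U$ and the observations through stage $t$.
Batch $0$ is entirely real, so $\Phat_{-1}$ may be any fixed distribution.

\paragraph{Conditioning on the watermarks}
By Bayes' rule, the probability that a sample is real given its watermark is
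\begin{align}
A_{i,j}:=\frac{\alpha_iQ_1[W_{i,j}]}{\Qbar_{\alpha_i}[W_{i,j}]}\in[0,1].
\label{eq:posterior}
\end{align}
These variables are independent, $A_{0,j}=1$, and $A_{i,j}$ is independent of
$\Phat_{i-1}$. Summing against $\Qbar_{\alpha_i}$ gives
\begin{align}
E[A_{i,j}]=\alpha_i,\qquad
E[A_{i,j}^2]=\alpha_i^2\left(1+\chi^2(Q_1\|\Qbar_{\alpha_i})\right),
\label{eq:moments}
\end{align}
where the last expression is read as $0$ if $\alpha_i=0$.

Let $G$ consist of $U$ and all watermarks through stage $t$. Its law does not
depend on $p$. Given $G$, the provenances are independent with
$Y_{i,j}\sim\mathrm{Ber}(A_{i,j})$, and the samples before $X_{i,j}$ are generated
without using $Y_{i,j}$. Hence, given $G$ and the earlier samples,
\begin{align}
X_{i,j}\sim M_{i,j}:=A_{i,j}\,p+(1-A_{i,j})\Phat_{i-1}.
\label{eq:mixture}
\end{align}

\subsection{Measuring performance}
\begin{defn}[Minimax loss and effective sample size]
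With the estimators $\phat_0,\dots,\phat_{t-1}$ held fixed, let
\begin{align*}
r_{t,k}:=\inf_{\phat_t}\sup_{p\in\Delta_k}E_{\Pbar_{t,p}}\|\Phat_t-p\|^2,
\qquad
s_t:=\sum_{i,j}E[A_{i,j}^2]
=\sum_{i=0}^tn_i\alpha_i^2\left(1+\chi^2(Q_1\|\Qbar_{\alpha_i})\right).
\end{align*}
\end{defn}
Note that $s_t\geq n_0\geq1$. We omit the superscript $(\mathrm w)$ with which
\cite{KG2} marks the watermarked setting.

\section{Main results}
The earlier estimators enter the lower bound through the following quantities
from \cite{KG2}.

\begin{defn}[Memory terms]
For $\rho>0$ and $i\geq1$, let
\begin{align*}
g_i(\rho):=\sup_{p\in\Delta_k,\ x\in[1:k]}
\Pbar_{i,p}\left\{\left|\Phat_{i-1}[x]-p[x]\right|\geq\rho\right\},
\qquad
h_t(\rho):=\sum_{i=1}^tn_i\alpha_ig_i(\rho).
\end{align*}
\end{defn}

\subsection{Minimax bounds with watermarking}
\begin{theorem}[Lower bound]\label{thm:lb}
For every $t\geq0$ and every choice of the earlier estimators,
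\begin{align*}
r_{t,k}\geq\frac{1/64}{s_t+h_t(1/4)}.
\end{align*}
\end{theorem}
Since $h_t(1/4)\leq h_t(1/(4k))$, this implies \cite[Theorem 1]{KG2}, which
states that $r_{t,k}\geq m/(s_t+h_t(1/(4k)))$ whenever the denominator is at least
$k/4$. The constant obtained there is $m=1/512$.

\begin{theorem}[Upper bound]\label{thm:ub}
For every $t\geq0$ and every choice of the earlier estimators, the estimate
\begin{align}
\Phat_t=\Pi\left(
\frac{\sum_{i,j}A_{i,j}\left(e_{X_{i,j}}-(1-A_{i,j})\Phat_{i-1}\right)}
{\sum_{i,j}A_{i,j}^2}\right)
\label{eq:estimator}
\end{align}
satisfies
\begin{align*}
\sup_{p\in\Delta_k}E_{\Pbar_{t,p}}\|\Phat_t-p\|^2
\leq\frac{(1-1/k)(1+1/n_0)}{s_t}\leq\frac{2}{s_t}.
\end{align*}
\end{theorem}
Using \eqref{eq:estimator} at every stage gives a sequence of deterministic
estimators. This implies \cite[Theorem 2]{KG2}, which gives the bound $3/s_t$
under an upper and a lower restriction on each batch size.

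\subsection{Performance of a masked estimator}
Masking occasionally releases a point mass in place of the estimate. It occurs
at the stages where $B_i=1$, for a process $B_i\sim\mathrm{Ber}(b_i)$ that is part
of $U$. The $B_i$ may depend on one another arbitrarily. The next statement is
\cite[Theorem 3]{KG2}.

\begin{theorem}[Masking]\label{thm:mask}
In the unassisted setting, let
\begin{align}
\sigma_t^2:=E\left[\frac{1-1/k}
{n_0+\sum_{i=1}^t\left(n_i\alpha_i^2(1-B_{i-1})+n_i\alpha_iB_{i-1}\right)}\right].
\label{eq:sigma}
\end{align}
If $b_i\leq c\sigma_i^2$ for all $i$, then some sequence of estimators satisfies
$\sup_pE_{\Pbar_{t,p}}\|\Phat_t-p\|^2\leq2(1+c)\sigma_t^2$ for all $t\geq0$.
\end{theorem}

Theorem \ref{thm:lb} is proved in Appendix \ref{app:lb}, and Theorems
\ref{thm:ub} and \ref{thm:mask} in Appendix \ref{app:ub}.

\section{Discussion}
\subsection{Comparison with the earlier proofs}
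\subsubsection{The lower bound}
The proof in \cite{KG2} uses $2^{k/2}$ perturbations of the uniform distribution.
It imports from \cite{KG1} both an Assouad-type lemma and a divergence estimate
for that family. Here the family is a single pair, and the divergence estimate is
the line \eqref{eq:onestep}. The two relevant masses are near $1/2$ rather than
$1/k$, which is why $k$ disappears from the memory term and no size condition is
needed. A single pair would not give the factor $\sqrt k$ in the $\ell_1$ bound of
\cite{KG1}, but the theorems of \cite{KG2} concern only the $\ell_2^2$ loss.

\subsubsection{The upper bound}
The proof in \cite{KG2} is an induction that keeps each released estimate
unbiased. It splits each batch by watermark value, applies a variance lemma from
\cite{KG1} to each part, and recombines the parts. Tail and union bounds control
their sizes, and a second estimator takes over when the total weight is too small.
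The authors remark that more complicated statements and proofs could avoid their
two conditions on the batch sizes.

In the present proof neither condition arises. Unbiasedness is never used, so
projection keeps the estimate in the simplex at no cost. We also normalize only
once, over the whole corpus. The normalizer is then at least $n_0$, and its
variance is enough to control its reciprocal.

\subsubsection{Masking}
In \cite{KG2} the masking symbol is drawn from the current estimate, which
preserves unbiasedness. The estimators we construct for Theorem \ref{thm:mask}
draw it uniformly. We do not address the conjecture of \cite{KG2} on the Jensen
gap.

\subsection{When the bounds match}
Suppose that \eqref{eq:estimator} is used at every stage. Markov's inequality and
Theorem \ref{thm:ub} give $g_i(1/4)\leq32/s_{i-1}$. If
$\alpha_i(1+\chi^2(Q_1\|\Qbar_{\alpha_i}))\,s_{i-1}\geq\gamma>0$ for all
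$i\in[1:t]$, it follows that $h_t(1/4)\leq32s_t/\gamma$. The two bounds are then
within a factor $128(1+32/\gamma)$ of each other, for every alphabet size.

\appendices

\section{Proof of the Lower Bound}\label{app:lb}
We use three textbook facts \cite{Tsybakov,CT}. The chain rule says that the
divergence between two joint laws is the sum of the divergences between their
successive conditional laws, averaged under the first joint law. Next,
$D(\mu\|\nu)\leq\chi^2(\mu\|\nu)$, because $\log u\leq u-1$. Finally, Pinsker's
inequality says that probability densities $f,f'$ satisfy
$\int\min(f,f')\geq1-\sqrt{D(f\|f')/2}$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:lb}]
Let
\begin{align*}
\delta:=\frac{1}{4\sqrt{s_t+h_t(1/4)}}\leq\frac14,\qquad
p:=\left(\tfrac12,\tfrac12,0,\dots,0\right),\qquad
p':=\left(\tfrac12+\delta,\tfrac12-\delta,0,\dots,0\right).
\end{align*}
For $a\in(0,1]$ and $q\in\Delta_k$, the mixtures $\mu=ap+(1-a)q$ and
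$\mu'=ap'+(1-a)q$ differ only at $x=1,2$, each time by $a\delta$. At these two
symbols $p'[x]\geq1/4$. Hence $\mu'[x]\geq a/4$ always, and $\mu'[x]\geq1/4$ if
$q[x]\geq1/4$. Therefore
\begin{align}
D(\mu\|\mu')\leq\sum_{x=1}^2\frac{a^2\delta^2}{\mu'[x]}
\leq4\delta^2\sum_{x=1}^2\left(a^2+a\,\openone\{q[x]<1/4\}\right).
\label{eq:onestep}
\end{align}
The resulting bound also holds for $a=0$, where $\mu=\mu'$.

The law of $G$ is the same under $p$ and $p'$, and $\Phat_{i-1}$ is the same
function of $G$ and the earlier samples. By \eqref{eq:mixture}, the chain rule
thus has one term of the form \eqref{eq:onestep} for each sample, with $a=A_{i,j}$
and $q=\Phat_{i-1}$. Under $p$, for $i\geq1$ and $x=1,2$, the event
$\{\Phat_{i-1}[x]<1/4\}$ has probability at most $g_i(1/4)$ and is independent of
$A_{i,j}$. For $i=0$ it is empty if we fix $\Phat_{-1}=(e_1+e_2)/2$. So
\eqref{eq:moments} gives
\begin{align*}
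D\left(\Pbar_{t,p}\,\middle\|\,\Pbar_{t,p'}\right)
\leq8\delta^2\left(s_t+h_t(1/4)\right)=\frac12.
\end{align*}
By Pinsker's inequality, the densities $f,f'$ of these two laws with respect to a
common measure satisfy $\int\min(f,f')\geq1/2$. Every vector $v$ has
$\|v-p\|^2+\|v-p'\|^2\geq\frac12\|p-p'\|^2=\delta^2$. Consequently, for any
estimator,
\begin{align*}
E_{\Pbar_{t,p}}\|\Phat_t-p\|^2+E_{\Pbar_{t,p'}}\|\Phat_t-p'\|^2
\geq\delta^2\int\min(f,f')\geq\frac{\delta^2}{2}.
\end{align*}
One of the two losses is at least $\delta^2/4$, which is the claimed bound.
\end{IEEEproof}

\section{Proofs of the Upper Bounds}\label{app:ub}
\subsection{A useful lemma}
Both upper bounds use the same computation, with different weights.

\begin{lemma}\label{lem:ls}
Let the weights $L_{i,j}\in[0,1]$ be functions of $G$, with $L_{0,j}=1$. Put
$T:=\sum_{i,j}L_{i,j}A_{i,j}\geq n_0$ and
\begin{align*}
\Ppre_t:=\Pi\left(\frac1T\sum_{i,j}L_{i,j}
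\left(e_{X_{i,j}}-(1-A_{i,j})\Phat_{i-1}\right)\right).
\end{align*}
Then, for every $p$ and every choice of the earlier estimators,
\begin{align*}
E\|\Ppre_t-p\|^2\leq
E\left[\frac1{T^2}\sum_{i,j}L_{i,j}^2\left(1-\|M_{i,j}\|^2\right)\right].
\end{align*}
\end{lemma}
\begin{IEEEproof}
Projection onto the convex set $\Delta_k$ does not increase the distance to $p$.
Before projection, the error is
\begin{align*}
\sum_{i,j}\frac{L_{i,j}}{T}\left(e_{X_{i,j}}-M_{i,j}\right).
\end{align*}
Condition on $G$ and the samples before $X_{i,j}$. This fixes all the coefficients
and all the earlier summands. By \eqref{eq:mixture}, the vector
$e_{X_{i,j}}-M_{i,j}$ then has mean zero and expected squared norm
$1-\|M_{i,j}\|^2$. On expanding the squared norm of the sum, the cross terms
therefore have expectation zero, and the diagonal terms give the bound.
\end{IEEEproof}

\subsection{Proof of the watermarking upper bound}
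\begin{IEEEproof}[Proof of Theorem \ref{thm:ub}]
Take $L_{i,j}=A_{i,j}$, so that $T=\sum_{i,j}A_{i,j}^2$ and $\Ppre_t$ is the
estimate \eqref{eq:estimator}. Since $\|M_{i,j}\|^2\geq1/k$, Lemma \ref{lem:ls}
bounds the loss by $(1-1/k)E[1/T]$. Now $T$ is a sum of independent variables in
$[0,1]$, so $\var(T)\leq E[T]=s_t$. Taking expectations in the identity
\begin{align*}
\frac{s_t}{T}=2-\frac{T}{s_t}+\frac{(T-s_t)^2}{s_tT}
\end{align*}
and using $T\geq n_0$ gives $s_tE[1/T]\leq1+\var(T)/(s_tn_0)\leq1+1/n_0$.
\end{IEEEproof}

\subsection{Proof of the masking upper bound}
\begin{IEEEproof}[Proof of Theorem \ref{thm:mask}]
Here $A_{i,j}=\alpha_i$. Write $B=(B_i)_{i\geq0}$ and $B_{-1}=0$. Take
$L_{i,j}=\alpha_i$ if $B_{i-1}=0$, and $L_{i,j}=1/2$ if $B_{i-1}=1$. Include in $U$
independent uniform symbols $S_i\in[1:k]$, independent of $B$. At each stage $t$,
release $\Phat_t=\Ppre_t$ if $B_t=0$, and $\Phat_t=e_{S_t}$ if $B_t=1$.

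When $B_{i-1}=0$ we use $1-\|M_{i,j}\|^2\leq1-1/k$ as before. When $B_{i-1}=1$,
averaging over $S_{i-1}$ and using $\|p\|^2\geq1/k$ gives
\begin{align*}
E\left[1-\|M_{i,j}\|^2\,\middle|\,B\right]
&=1-\alpha_i^2\|p\|^2-\frac{2\alpha_i(1-\alpha_i)}{k}-(1-\alpha_i)^2\\
&\leq(1-1/k)(2\alpha_i-\alpha_i^2)\leq2\alpha_i(1-1/k).
\end{align*}
In both cases $L_{i,j}^2\,E[1-\|M_{i,j}\|^2\mid B]\leq(1-1/k)L_{i,j}\alpha_i$. The
weights and $T$ are functions of $B$, and $T$ is at least half the denominator in
\eqref{eq:sigma}. Lemma \ref{lem:ls} therefore gives
\begin{align*}
E\|\Ppre_t-p\|^2\leq(1-1/k)E[1/T]\leq2\sigma_t^2.
\end{align*}
Squared distances in $\Delta_k$ are at most $2$, so masking at stage $t$ adds at
most $2b_t\leq2c\sigma_t^2$ to the loss.
\end{IEEEproof}

\end{document}
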